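# Frequency Restoration and SoC Balancing in AC Microgrids: A Counterexample and a Short Fixed-Time Proof for a Corrected Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorem 1 of Yu, Lu, Lai and Chai (arXiv:2103.05576) asserts that an event-triggered protocol restores frequency and balances state of charge (SoC) within a time independent of the initial condition. That theorem is false, so it cannot be proved as stated. We use its double-integrator model, with constant power mismatch and a connected undirected graph. For every such graph and every choice of gains, we exhibit an open set of initial states whose executions are Zeno-free and converge only exponentially. We then add one local SoC term to the protocol and replace the gain conditions by a single inequality. For this corrected protocol, every trajectory that obeys the original triggering inequality reaches consensus in fixed time. The proof is elementary and uses neither homogeneity nor a converse Lyapunov theorem. Adding a positive floor to the threshold excludes Zeno behavior, at the price of a proportional residual error.

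**Index Terms.** Frequency restoration, SoC balancing, fixed-time control, event-triggered control, multi-agent systems.

## I. Introduction

Battery energy storage systems (BESSs) in an islanded microgrid have two tasks. They must absorb the power mismatch that shifts the frequency, and they must keep their SoC levels equal. Yu, Lu, Lai and Chai [1] combine these tasks into one leader-following problem for double integrators. Their main theorem claims *fixed-time* convergence in the sense of [2]: the errors vanish exactly, after a time bounded independently of the initial state.

Fixed-time tracking for second-order agents has been obtained in two main ways. One uses sliding surfaces, possibly with distributed observers [3], [4]. The other, followed in [1] and [5], proves asymptotic stability of the closed loop and of two limiting systems, and then invokes the bi-limit homogeneity theory of [6]. Event triggering adds a further difficulty, since events may accumulate in finite time [7], [8].

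The protocol of [1] feeds back only a *linear* combination of the SoC and power errors. Its fractional power makes this combination small quickly, but the SoC error then obeys a nearly linear equation. **Consequently, the main theorem of [1] is false, and we do not prove it as stated.** We know of no earlier report of this error. Our results, all for the model of Section II, are as follows.

1) Theorem 1 refutes [1, Theorem 1] on every connected graph and for all gains. Corollary 1 shows that, under the gain condition (11), the original protocol converges exponentially with optimal rate $\alpha/\beta$.

2) Theorem 2 recovers the fixed-time conclusion under (11), after one local term is added. It covers all exponents $0<\gamma_1<1<\gamma_2$ and keeps the triggering inequality as a hypothesis, as [1] does. The proof uses one energy, one cross term and one integration.

3) Theorem 3 gives two implementations of the corrected protocol with modified thresholds. One is Zeno-free and converges up to a prescribed error. The other uses a common clock and converges exactly, with events accumulating at most at the final time.

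Several ingredients are borrowed. Feedback through a fractional power of the position goes back to [9], [10]. Perturbing an energy by a position–velocity product is classical [11]. It gives bounds independent of the initial data in [12], [13], where the restoring exponent exceeds the damping exponent, as it does in our condition $p_2>\gamma_2$. It gives strict finite-time Lyapunov functions in [14], [15]. These four papers are the closest in method. The quadratic part of our energy is a variant of the function $V_1$ of [1]. Our version of the cross-term argument treats small and large errors together and tolerates the triggering error. Unlike [3]–[5], we treat neither directed graphs nor output feedback.

Section II gives the model, Section III the results and proofs, Section IV a worked example, and Section V the conclusion.

## II. Preliminaries

### A. Notation and Algebraic Graph Theory

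Write $\operatorname{sig}(z)^\gamma=|z|^\gamma\operatorname{sgn}z$. Scalar functions act on vectors componentwise, and $\|\cdot\|$ is the Euclidean norm.

The $n$ BESSs communicate over a connected undirected graph with Laplacian $L$. The pinning gains $g_i\ge0$ are not all zero. Hence $Q=L+\operatorname{diag}(g_i)$ is positive definite, and its off-diagonal entries are nonpositive. Let $\ell$ and $\Lambda$ be its smallest and largest eigenvalues, and set $\|y\|_*^2=y^TQ^{-1}y$. Then

$$\ell\|y\|_*^2\le\|y\|^2\le\Lambda\|y\|_*^2 .$$

### B. Dynamic Model

Let $s_i$ be the SoC of BESS $i$, and let $q_i$ be its scaled power ratio. The virtual leader $(s_r,q_r)$ represents the ratio that cancels the power mismatch. As in the analysis of [1], the mismatch is constant and saturation is ignored, so

$$\dot s_i=q_i,\qquad \dot q_i=u_i,\qquad \dot s_r=q_r,\qquad \dot q_r=0. \tag{1}$$

Agent $i$ has access to the $i$th entries of

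$$\xi=Q(s-s_r\mathbf 1),\qquad \zeta=Q(q-q_r\mathbf 1),\qquad \varphi=\alpha\xi+\beta\zeta ,$$

where $\alpha,\beta>0$.

### C. Finite-Time Frequency Restoration and SoC Balancing

The objective [1, (16)] is

$$q_i(t)=q_r,\qquad s_i(t)=s_j(t)\qquad\text{for all } i,j \text{ and all } t\ge T_f. \tag{2}$$

It holds if $\xi=\zeta=0$ from time $T_f$ on. By [1, (8)–(10)], the steady-state frequency deviation is a nonzero multiple of a positively weighted sum of the differences $q_i-q_r$.

## III. Main Results

### A. Distributed Event-Driven Control

Fix $k_1,k_2,k_3,\rho>0$, $k_4\ge0$, and exponents

$$0<p_1<\gamma_1<1<\gamma_2<p_2 .$$

Define

$$h(z)=k_1\operatorname{sig}(z)^{\gamma_1}+k_2\operatorname{sig}(z)^{\gamma_2}+k_3z,\qquad \psi(z)=\operatorname{sig}(z)^{p_1}+\operatorname{sig}(z)^{p_2}.$$

Agent $i$ samples its feedback at times $0=t_0^i<t_1^i<\cdots$ and holds it:

$$F_i=-h(\varphi_i)-k_4\psi(\xi_i),\qquad u_i(t)=F_i(t_k^i)\quad\text{on }[t_k^i,t_{k+1}^i). \tag{3}$$

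With $e_i=u_i-F_i$, the events are given by

$$t_{k+1}^i=\inf\{t>t_k^i:\ |e_i(t)|\ge\rho|\varphi_i(t)|\}. \tag{4}$$

For $k_4=0$ this is the protocol of [1]. The corrected protocol has $k_4>0$ and needs no additional measurements.

Call a locally absolutely continuous solution of (1) *admissible* if $e=u-F$ satisfies

$$|e_i|\le\rho|\varphi_i|\quad\text{for all } i \text{ and almost all } t. \tag{5}$$

This is the triggering hypothesis of [1]. It holds for every execution of (3)–(4) as long as that execution exists, and also for continuous feedback.

Theorem 1 of [1] claims (2), with $T_f$ independent of the initial state, when $k_4=0$, (5) holds, and, for some $d>0$,

$$2\beta^2>\alpha/\ell,\qquad 0<\rho<2d\,\bigl(k_3-1-d/2+\alpha^2-\beta^2+1/\ell\bigr). \tag{6}$$

Put $a=\alpha/\beta$ and $w=\varphi/\beta=\zeta+a\xi$. Then

$$\dot\xi=w-a\xi,\qquad \dot w=a(w-a\xi)+Qu. \tag{7}$$

We use the energy and the cross term

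$$E=\tfrac12\|w\|_*^2+\tfrac{a^2}{2}\|\xi\|_*^2+U,\qquad C=\xi^TQ^{-1}w,$$

where

$$U=k_4\sum_{i=1}^n\sum_{j=1}^2\frac{|\xi_i|^{1+p_j}}{1+p_j}\le k_4\,\xi^T\psi(\xi).$$

Write $b=e-h(\beta w)$, so that $u=b-k_4\psi(\xi)$. Differentiation along (7) gives

$$\dot E=w^Tb+a\|w\|_*^2-a^3\|\xi\|_*^2-ak_4\,\xi^T\psi(\xi), \tag{8}$$

$$\dot C=\xi^Tb+\|w\|_*^2-a^2\|\xi\|_*^2-k_4\,\xi^T\psi(\xi). \tag{9}$$

One supporting lemma is needed.

**Lemma 1.** *Let $R,\eta>0$ and $m(z)=\min\{z^\eta,z^{-\eta}\}$. Suppose that $E>0$ and $C$ are absolutely continuous on $[t_0,t_1]$ and that, almost everywhere,*

$$\dot E\le0,\qquad |C|\le R\,m(E)E,\qquad \dot C\le-\tfrac14E+R\,m(E)|\dot E| .$$

*Then $t_1-t_0<8R(1+2/\eta)\min\{1,E(t_0)^\eta\}$.*

*Proof.* The quotient rule gives

$$\frac{d}{dt}\frac CE\le-\frac14+2R\,\frac{m(E)}{E}\,|\dot E| .$$

Let $\bar m=\min\{1,E(t_0)^\eta\}$. Then $|C/E|\le R\bar m$ throughout the interval, so integration yields

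$$\frac{t_1-t_0}{4}<2R\bar m+2R\int_0^{E(t_0)}\frac{m(z)}z\,dz\le2R\bar m\Bigl(1+\frac2\eta\Bigr).\qquad\blacksquare$$

### B. Failure of the Original Protocol

**Theorem 1.** *Let $k_4=0$. Let the graph and the other parameters be arbitrary as above; in particular, they may satisfy (6). Put $\sigma=a(1/\gamma_1-1)/\sqrt\Lambda$. For every sufficiently small $\epsilon>0$, consider the nonempty open set of initial states with*

$$2\epsilon<\xi_i(0)<3\epsilon,\qquad w_i(0)<0\quad(1\le i\le n),\qquad \|w(0)\|_*<\sigma\epsilon .$$

*From each of them, the execution of (3)–(4) exists for all time and has finitely many events on bounded intervals. For all $i$ and all $t\ge0$, it satisfies*

$$\epsilon e^{-at}<\xi_i(t)<3\epsilon e^{-at},\qquad q_i(t)<q_r .$$

*Hence (2) fails for every $T_f$, and [1, Theorem 1] is false.*

*Proof.* Write $\gamma=\gamma_1$ and $r(t)=\sigma\epsilon e^{-at/\gamma}$. Let $t^*$ be the supremum of the times up to which the execution has finitely many events and satisfies

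$$w_i<0\quad(1\le i\le n),\qquad \|w\|_*<r. \tag{10}$$

Then $t^*>0$. We show that $t^*=\infty$.

*Step 1: Estimates on $[0,t^*)$.* By (7),

$$e^{at}\xi_i(t)=\xi_i(0)+\int_0^te^{a\theta}w_i(\theta)\,d\theta .$$

We have $-\sqrt\Lambda\,r<w_i<0$ and $\int_0^\infty e^{a\theta}\sqrt\Lambda\,r(\theta)\,d\theta=\epsilon$. This gives the stated bounds on $\xi_i$. It follows that

$$\|w-a\xi\|_*\le M_0\epsilon e^{-at},\qquad M_0=\sigma+3a\sqrt{n/\ell}.$$

Since $\gamma<1$ and $|\varphi_i|\le\beta\sqrt\Lambda\sigma\epsilon$, for small $\epsilon$ we have $\rho|\varphi_i|\le\frac12k_1|\varphi_i|^\gamma$. Thus (5) gives

$$\tfrac12k_1(\beta|w_i|)^\gamma\le u_i\le2h(\beta|w_i|).$$

Using $\sum_i|w_i|^{1+\gamma}\ge\|w\|^{1+\gamma}$, we obtain

$$w^Tu\le-c_0\|w\|_*^{1+\gamma},\qquad c_0=\tfrac12k_1\beta^\gamma\ell^{(1+\gamma)/2}.$$

Therefore, whenever $\|w\|_*\ge r/2$, equation (7) yields

$$\frac d{dt}\bigl(\|w\|_*-r\bigr)\le\Bigl(aM_0\epsilon+\frac{a\sigma\epsilon}{\gamma}-c_0\Bigl(\frac{\sigma\epsilon}2\Bigr)^{\gamma}\Bigr)e^{-at}.$$

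Fix $\epsilon$ so small that the right side is negative.

*Step 2: Continuation.* Suppose that $t^*<\infty$. The inputs are bounded, so the state extends continuously to $t^*$.

If $\|w(t^*)\|_*=r(t^*)$, then $\|w\|_*-r$ is negative and decreasing just before $t^*$. It therefore cannot tend to zero, a contradiction.

Suppose instead that $w_i(t^*)=0$ for some $i$. Since $Q_{ij}\le0$ and $u_j>0$ for $j\ne i$, just before $t^*$ we have

$$\dot w_i\le-a^2\epsilon e^{-at^*}+2Q_{ii}\,h(\beta|w_i|)<0 .$$

So $w_i$ is negative and decreasing, again a contradiction.

Thus (10) holds on $[0,t^*]$. On this interval the thresholds $\rho|\varphi_i|$ have a positive lower bound, and the $F_i$ are uniformly continuous. Hence only finitely many events occur. The execution then continues beyond $t^*$ with (10) intact, contrary to the definition of $t^*$. So $t^*=\infty$.

Finally, $\zeta_i=w_i-a\xi_i<0$ for every $i$. At an index where $q_i$ is largest, $\zeta_i\ge g_i(q_i-q_r)$. This forces $\max_iq_i<q_r$. $\blacksquare$

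**Remark 1.** Along these executions the steady-state frequency deviation is never zero. If some agent $i$ is unpinned, then $\xi_i=(Ls)_i>0$, so the SoC levels are never all equal either.

**Remark 2.** The proof in [1] breaks down in its Step 2. There the SoC and power errors receive equal weights, and the approximating systems are said to have degrees $-1$ and $1$. But the equation $\dot s_i=q_i$ forces the degree to equal the difference of the two weights, which is $0$.

### C. Fixed-Time Convergence of the Corrected Protocol

Put $k=k_3+\min\{k_1,k_2\}$, so that $h(z)\ge kz$ for $z\ge0$. The gain condition is

$$k>\rho+\frac{\alpha}{\beta^2\ell}. \tag{11}$$

It follows, for example, from (6) together with $\rho\le k-2$. Define the positive constants

$$c=\frac12\Bigl(1-\frac{\rho+\alpha/(\beta^2\ell)}{k}\Bigr),\qquad 
\eta=\frac1{2\gamma_2}\min\Bigl\{\frac{\gamma_1-p_1}{1+p_1},\ \frac{p_2-\gamma_2}{1+p_2},\ 1-\gamma_1,\ \gamma_2-1\Bigr\}.$$

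**Theorem 2.** *Let $k_4>0$ and $0<p_1<\gamma_1<1<\gamma_2<p_2$, and assume (11). There is a constant $A$, depending only on $Q$ and the protocol parameters, such that every admissible trajectory satisfies $s_i=s_r$ and $q_i=q_r$ for all $i$ at all times*

$$t\ge T_f:=\frac{40A}{c}\Bigl(1+\frac2\eta\Bigr)$$

*at which it is defined.*

*Proof.* Throughout, $M$ denotes positive constants that depend only on $Q$ and the protocol parameters.

*Step 1: The energy decreases.* Let $D=w^Th(\beta w)$. Then $D\ge k\beta\|w\|^2$, and so

$$w^Te\le\frac\rho kD,\qquad a\|w\|_*^2\le\frac{\alpha}{k\beta^2\ell}D\le D .$$

Substituting in (8) and using $2c<1$, we get

$$\dot E\le-2cD-a\bigl(a^2\|\xi\|_*^2+U\bigr)\le-cD-2caE. \tag{12}$$

*Step 2: The cross term.* Let $E>0$, $m=\min\{E^\eta,E^{-\eta}\}$ and $\tau=Am$. We claim that, for a sufficiently large constant $A$,

$$|C|\le\tau E,\qquad \sum_i|\xi_i|\,h\Bigl(\frac{\beta|\xi_i|}{\tau}\Bigr)\le\frac E8,\qquad \|w\|_*^2\le\frac E6+2\tau D. \tag{13}$$

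Since $U\le E$, we have $|\xi_i|\le ME^{1/(1+p_j)}$ for $j=1,2$. Use $j=1$ if $E\le1$ and $j=2$ otherwise. By the choice of $\eta$,

$$|\xi_i|^{1+\gamma}\le Mm^{2\gamma}E\qquad\text{for }\gamma\in\{\gamma_1,1,\gamma_2\}.$$

The case $\gamma=1$, together with $\|w\|_*\le\sqrt{2E}$, gives $|C|\le MmE$. Since $m\le1$, the three cases together bound the sum in (13) by $M(A^{-\gamma_1}+A^{-1}+A^{-\gamma_2})E$. This proves the first two claims.

The third claim is trivial unless $\|w\|_*^2>E/6$. In that case some $w_i^2$ exceeds $\ell E/(6n)$, so

$$D\ge\frac{E^{(1+\gamma_1)/2}+E^{(1+\gamma_2)/2}}{M}\ge\frac{E}{Mm}.$$

For $A\ge M$ this gives $2\tau D\ge2E\ge\|w\|_*^2$, and (13) is proved.

Because $\rho<k$, we have $|b_i|\le2h(\beta|w_i|)$. Considering separately the cases $|\xi_i|\le\tau|w_i|$ and $|\xi_i|>\tau|w_i|$, we obtain

$$|\xi_i|\,h(\beta|w_i|)\le\tau|w_i|\,h(\beta|w_i|)+|\xi_i|\,h(\beta|\xi_i|/\tau).$$

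Hence $\xi^Tb\le2\tau D+E/4$. Now (9) and (13) give

$$\dot C\le-E+\tfrac32\|w\|_*^2+\xi^Tb\le-\tfrac12E+5\tau D. \tag{14}$$

By (12), $D\le|\dot E|/c$. So Lemma 1 applies with $R=5A/c$, and $E$ cannot stay positive on $[0,T_f]$. Since $E$ is nonincreasing, it vanishes from $T_f$ on. Then $\xi=\zeta=0$. $\blacksquare$

The same energy shows what the original protocol does achieve.

**Corollary 1.** *Let $k_4=0$ and assume (11). Every admissible trajectory on $[0,\infty)$ satisfies*

$$E(t)\le E(0)e^{-2cat},\qquad \|\xi(t)\|+\|\zeta(t)\|=O(e^{-\alpha t/\beta}),$$

*where the implied constant may depend on the trajectory. The rate $\alpha/\beta$ cannot be improved.*

*Proof.* The derivation of (12) does not use $k_4>0$. This gives the first bound, and hence $w\to0$. Since $\gamma_1<1$, eventually $2cD\ge a\|w\|_*^2$. The first inequality in (12) then gives $\dot E\le-2aE$. Optimality follows from Theorem 1. $\blacksquare$

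### D. Event Interval Analysis

Theorem 2 assumes (5); it does not assert that rule (4) is Zeno-free. The threshold in (4) vanishes with $\varphi_i$, and events may accumulate at such times [8]. We therefore consider the rule

$$t_{k+1}^i=\inf\{t>t_k^i:\ |e_i(t)|\ge\rho|\varphi_i(t)|+\delta\},\qquad\delta>0. \tag{15}$$

Set $N=\sqrt{2n\Lambda}\max\{1,1/a\}$ and $B=N\max\{4,1/(2ca)\}$.

**Theorem 3.** *Assume the hypotheses of Theorem 2, and use the held input (3) with rule (15).*

1) *For constant $\delta>0$, every execution exists for all time, and its inter-event times have a positive lower bound, which may depend on $\delta$ and the initial state. Moreover,*

$$E(t)\le B^2\delta^2\qquad\text{for } t\ge T_f\min\{1,E(0)^\eta\}.$$

2) *Suppose that the agents share a clock, and put $T_j=2T_f(1-2^{-j})$. For $j\ge1$, let all agents sample at $T_{j-1}$ and use $\delta=2^{-j/(2\eta)}/B$ on $[T_{j-1},T_j)$. Set $u=0$ from time $2T_f$ on. Then $\xi=\zeta=0$ for $t\ge2T_f$, and events can accumulate only at $2T_f$.*

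*Proof.* 1) Split $e=e'+e''$, where $|e_i'|\le\rho|\varphi_i|$ and $|e_i''|\le\delta$. By (8) and (9), the part $e''$ adds $w^Te''$ to the bound (12) and $\xi^Te''$ to the bound (14). Each of these terms is at most $N\delta\sqrt E$. While $E\ge B^2\delta^2$, we therefore have

$$\dot E\le-cD,\qquad \dot C\le-\tfrac14E+5\tau D .$$

Thus $E(t)\le\max\{E(0),B^2\delta^2\}$, and the set $\{E\le B^2\delta^2\}$ is forward invariant. Lemma 1 gives the stated entrance time.

The errors $\xi,\zeta$ and the inputs are bounded, so each $F_i$ is uniformly continuous in time. An event requires $F_i$ to change by at least $\delta$. This bounds the inter-event times from below and gives existence for all time.

2) We have $T_j-T_{j-1}=2^{-(j-1)}T_f$. Applying part 1) on successive intervals gives, by induction, $E\le2^{-j/\eta}$ on $[T_j,T_{j+1}]$ for $j\ge1$. Each interval contains finitely many events. Hence $E\to0$ as $t\to2T_f$, and $u=0$ keeps the errors at zero afterwards. $\blacksquare$

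## IV. Example

Take two BESSs joined by one link, with $g_1=1$ and $g_2=0$. Then $1/\ell=(3+\sqrt5)/2\approx2.618$. Choose

$$\alpha=1,\qquad\beta=2,\qquad k_1=k_2=\tfrac12,\qquad k_3=4,\qquad d=2,$$

and any exponents as in Section III-A. Conditions (6) become $8>1/\ell$ and $0<\rho<2+2\sqrt5\approx6.47$.

*Case 1: Original protocol.* Let $\rho=1$ and $k_4=0$. All hypotheses of [1, Theorem 1] hold. Nevertheless, Theorem 1 gives executions with $s_2-s_1=\xi_2>\epsilon e^{-t/2}$ for all $t$.

*Case 2: Corrected protocol.* Let $\rho=1$ and $k_4=\frac12$. Condition (11) reads $4.5>1+1/(4\ell)\approx1.65$, so Theorems 2 and 3 apply.

*Case 3: The gain conditions must also change.* Let $\rho=6$ and $k_4\in[0,\frac12]$, so that (6) still holds. The constant error state $\xi=\mathbf 1$, $\zeta=0$, with $u=0$, has $\varphi_i=1$ and $|e_i|=5+2k_4\le\rho$. It is admissible and does not converge. Thus (6) cannot replace (11) in Theorem 2 or Corollary 1.

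## V. Conclusion

The protocol of [1] does not solve the frequency restoration and SoC balancing problem in finite time. Under (11), it converges exponentially with optimal rate $\alpha/\beta$. With the added term $-k_4\psi(\xi_i)$ and the same condition, all admissible trajectories converge in fixed time, and the proof reduces to integrating one inequality for $C/E$. The settling-time bound is not optimized. Saturation, delays and a time-varying power mismatch are not covered.
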